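# Counting Secure Comparisons under Differential Privacy: Near-tight bounds for scaling private record linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private record linkage (DPRL), introduced by He, Machanavajjhala, Flynn and Srivastava, lets two parties reveal their matching records while hiding every individual non-matching record. Its purpose is to reduce the number of secure pairwise comparisons. We determine how far this number can be reduced. We consider protocols that exchange arbitrary cleartext messages, submit their own records or dummies to an ideal secure comparison, and are statistically private. Only comparisons are counted; local computation and cleartext communication are free.

For every matching rule, we show that the optimal worst-case cost equals a combinatorial quantity, the *blocking number*, up to a factor polynomial in the record length, $1/\epsilon$ and $\log(n/\delta)$. The lower bound needs only constant recall and small $\delta$. The protocol that attains it returns the exact join with probability $1-\delta$, whatever the number of matches.

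For Hamming thresholds on records of polylogarithmic length, $\Omega(n^2)$ comparisons can be necessary. If non-matching pairs are promised to be more than $c$ times the threshold apart, the optimal worst-case cost is $n^{2c/(2c-1)+o(1)}$. We also construct a rule for which DPRL needs $\tilde O(n)$ comparisons, while every protocol in the model without leakage needs $\Omega(n^2)$.

## 1 Introduction

Two registries that describe overlapping populations often need to find the people they have in common. Their records may disagree in spelling or format, so pairs must be judged by a fuzzy matching rule, and neither registry may expose the people who appear in it alone. Cryptography can evaluate the rule on one pair without revealing anything else. Doing so for all $n^2$ pairs is expensive.

He et al. [1] proposed to save comparisons by leaking differentially private information about non-matching records. Their Laplace Protocol takes a blocking strategy as input, pads its bins with dummies, and compares only the candidate pairs. It is subquadratic when the strategy is subquadratic, has constant sensitivity, and meets two further conditions on its bins. This does not say what is possible when no such strategy exists, or whether interaction and data-dependent blocking can do better. The latter is among their directions for future work. We therefore ask: *given only the matching rule, what is the smallest number of secure comparisons with which any DPRL protocol can achieve high recall?*

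Lower bounds for hashing [14, 15, 16] do not answer this question. They concern restricted families of bins, whereas two parties can interact at length and choose each comparison using their entire databases. DPRL also promises nothing about matching records, which are the ones a lower bound must show to be hard to find. To our knowledge, no earlier bound covers such protocols. Within the comparison model of § 2, we make the following contributions.

- We define the blocking number $\beta(n)$ of a matching rule. The definition involves neither privacy nor interaction. (§ 3)
- We prove that every $(\epsilon,\delta)$-DPRL protocol with recall $r$ needs $\Omega((r-8e^\epsilon\delta)e^{-2\epsilon}\beta(n))$ comparisons (Theorem 1). (§ 4)
- We give a protocol for $d$-bit records that uses $\beta(n)\,\epsilon^{-2}\,\mathrm{poly}(d,\log\frac{n}{\epsilon\delta})$ comparisons (Theorem 2). It learns its own blocking, and its cost has no dependence on sensitivity. Its local computation is not efficient. (§ 5)
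- We evaluate $\beta$ for Hamming distance and for distance in the plane, the two kinds of rule in the experiments of [1] (Theorems 8 and 11). For Hamming thresholds without a gap, comparing all pairs is optimal in the worst case, up to a constant factor. (§ 6.1, § 6.2)
- We show that the leakage allowed by DPRL can reduce the cost from quadratic to nearly linear (Theorem 12). (§ 6.3)

## 2 Problem Setting & Statement

### 2.1 The Comparison Model

Alice and Bob are semi-honest. They hold multisets $D_A$ and $D_B$ of $n$ records each, from domains $\Sigma_A$ and $\Sigma_B$ of size at most $2^d$. A matching rule $m$ specifies the matching pairs, and $D_A\Join_m D_B$ denotes those present in the input.

To handle rules with a gap, we also fix a set of *near* pairs that contains all matching pairs. We write $N(x)$ for the elements of the opposite domain that are near $x$. An input is *separated* if all its near pairs are matches. When near simply means matching, every input is separated, and we say that there is *no promise*. We assume that each domain has a *blank* record, which is near nothing.

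**Definition 1 (Comparison protocol).** A comparison protocol has boundedly many steps, and the transcript so far determines the type of the next one.

- In a *message* step, one party sends a symbol from a finite alphabet.
- In a *comparison* step, each party privately submits one of its own records or a dummy. If two matching records are submitted, they are appended to the transcript. Otherwise "null" is appended.

Messages and submissions may depend arbitrarily on the party's *view*: its database, its private coins and the transcript. The output is a function of the transcript, and must always be contained in $D_A\Join_m D_B$.

A common output can always be announced, so requiring the transcript to determine it loses nothing. The three desiderata of [1] take the following form.

- *Correctness.* The protocol has recall $r$ if, on every separated input with a match, it outputs at least an $r$ fraction of the matches in expectation.
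- *Privacy.* The protocol is $(\epsilon,\delta)$-DPRL if the following holds, together with its analogue for Alice's view. Whenever $D'_A$ arises from $D_A$ by replacing one record by another, neither having a match in $D_B$, every event $E$ satisfies
$$\Pr[\mathrm{VIEW}_B(D_A,D_B)\in E]\le e^\epsilon\Pr[\mathrm{VIEW}_B(D'_A,D_B)\in E]+\delta .$$
This is required on all inputs, separated or not.
- *Efficiency.* The cost is the number of comparison steps.

The protocol is *IND-S2PC with error $\delta$* if each party's view changes by at most $\delta$ in total variation under any change of the other database that preserves the join.

**Problem 1.** Given a rule and $n$, find the least worst-case expected cost of a DPRL comparison protocol with high recall.

### 2.2 Prior Work

The protocols of [1] are comparison protocols once the secure comparison is treated as ideal and each bin is listed in random order. Table 1 summarizes them.

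| Method | Privacy | Recall | Comparisons |
|---|---|---|---|
| All pairs | IND-S2PC | $1$ | $n^2$ |
| Local DP blocking [1] | DPRL | $r$ | at least $re^{-2\epsilon}n^2$ |
| Laplace Protocol [1] | DPRL | that of the given blocking | depends on the blocking and its sensitivity |
| This paper | DPRL | $1-\delta$ | $\beta(n)\epsilon^{-2}\mathrm{poly}(d,\log\frac n{\epsilon\delta})$ |

*Table 1: Comparison protocols.*

**Local DP blocking.** He et al. ask whether hashing each record with $\epsilon$-local DP can give subquadratic cost. For constant $\epsilon$ and a fixed set of compared bins it cannot. Some pair is compared with probability at least $r$, so every pair is compared with probability at least $re^{-2\epsilon}$. The substantive question therefore concerns protocols that use the whole database.

**Padded blocking.** Noisy bin sizes go back to Inan et al. [2] and remain in use [3]. They work well when each record lies in few bins. For Hamming distance with gap $c$, however, standard locality-sensitive hashing uses $L\approx n^{1/c}$ tables and has sensitivity $2L$. In the Laplace Protocol each of the $nL$ record copies then meets $\Omega(L)$ dummies. The cost is at least of order $n^{1+2/c}$, which is quadratic at $c=2$. We obtain $n^{4/3+o(1)}$ there, and prove that this exponent is optimal.

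**Other cryptographic tools.** Later work uses private set intersection with leakage [4], or performs the blocking itself inside a secure computation [5, 6]. These protocols are outside the model, and our lower bounds do not apply to them. Some such restriction is unavoidable, since general secure computation need not call the pairwise comparison at all.

## 3 The Blocking Number

Suppose that the parties knew approximately how their records are distributed. We describe this knowledge by nonnegative weights $\mu$ and $\nu$, where $\mu(S)=\sum_{a\in S}\mu(a)$ is the number of Alice's records expected in $S$. Comparing a bin $S$ with a bin $T$ should then cost about $(1+\mu(S))(1+\nu(T))$.

**Definition 2 (Sparse profile).** A profile consists of sets $X\subseteq\Sigma_A$ and $Y\subseteq\Sigma_B$ of non-blank records, with nonnegative weights $\mu$ on $X$ and $\nu$ on $Y$. It is *$n$-sparse* if
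$$\mu(X),\nu(Y)\le n,\qquad \mu(N(b))\le1\ \ \forall b\in Y,\qquad \nu(N(a))\le1\ \ \forall a\in X .$$

**Definition 3 (Blocking number).** A *fractional blocking* of a profile assigns weights $w(S,T)\ge0$ to rectangles $S\times T\subseteq X\times Y$, so that every matching pair in $X\times Y$ lies in rectangles of total weight at least 1. Its cost is
$$\sum_{S,T}w(S,T)\,(1+\mu(S))(1+\nu(T)).$$
The blocking number $\beta(n)$ is the supremum, over $n$-sparse profiles, of the least cost of a fractional blocking.

The single rectangle $X\times Y$ shows that $\beta(n)\le(n+1)^2$. Our two main theorems hold for every rule.

**Theorem 1 (Lower bound).** *Let $\epsilon,\delta\ge0$. Every $(\epsilon,\delta)$-DPRL comparison protocol with recall $r$ has expected cost at least*
$$\frac{r-8e^\epsilon\delta}{232\,e^{2\epsilon}}\;\beta(n)$$
*on some input with no near pairs.*

**Theorem 2 (Upper bound).** *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. There is an $(\epsilon,\delta)$-DPRL comparison protocol that, on every separated input, outputs exactly $D_A\Join_mD_B$ with probability at least $1-\delta$. On every input its cost is at most*
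$$\beta(n)\cdot\epsilon^{-2}\cdot\mathrm{poly}\big(d,\log\tfrac{n}{\epsilon\delta}\big),$$
*where the polynomial does not depend on the rule.*

These theorems limit the trade-off between recall, privacy and cost studied in [1]. Take $d=n^{o(1)}$ and $\delta=n^{-2}$. Lowering the recall from $1-\delta$ to 1% saves at most a factor $n^{o(1)}$ in the worst case. This remains so if $\epsilon$ is also raised from $n^{-o(1)}$ to $o(\log n)$.

## 4 Lower Bound for DPRL

We first show that the transcript says little about a matching pair until that pair has been compared. We then extract a fractional blocking from the protocol.

### 4.1 Privacy Before the First Match

In the *null execution* of a protocol, every comparison returns null regardless of the submissions. (Behavior on views that cannot otherwise occur is fixed arbitrarily.) With the same coins, the real and null executions agree until a comparison succeeds.

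In the null execution, Alice's coins are consistent with a transcript or prefix $\tau$ with some probability $p_A(\tau,D_A)$ that does not depend on Bob's input. Let $p^t_A(\tau,D_A,a)$ be the probability that they are consistent with $\tau$ and that she submits $a$ to its $t$-th comparison. Define $p_B$ and $p_B^t$ likewise. Then $\tau$ has probability $p_A(\tau,D_A)\,p_B(\tau,D_B)$, and
$$\sum_a p^t_A(\tau,D_A,a)\le p_A(\tau,D_A).\tag{1}$$

Put $\Lambda=2e^\epsilon$. Given databases $A,A'$ for Alice and $B,B'$ for Bob, call $\tau$ *tame* if
$$p_A(\tau,A')\le\Lambda\, p_A(\tau,A)\quad\text{and}\quad p_B(\tau,B')\le\Lambda\, p_B(\tau,B).$$

**Lemma 3.** *Suppose that $(A,B)$, $(A',B)$ and $(A,B')$ have no matches, and that their transcript laws $P,P_1,P_2$ satisfy $P_i(E)\le e^\epsilon P(E)+\delta$ for all events $E$. Suppose that $(A',B')$ is separated and has exactly one match $(a,b)$. If the protocol has recall $r$, then*
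$$\sum_{\tau\text{ tame}}\ \sum_t p^t_A(\tau,A',a)\,p^t_B(\tau,B',b)\ \ge\ r-8e^\epsilon\delta ,$$
*where $\tau$ ranges over complete null transcripts and $t$ over their comparisons.*

*Proof.* Let $P_{12}$ be the law of the null execution on $(A',B')$. A transcript that is not tame has a shortest prefix that is not tame. That prefix ends in a message, which changes the factors of only one party.

Let $E$ be the set of these shortest prefixes that end in a message from Alice. For $\tau\in E$ her inequality fails and Bob's holds, so
$$P_1(\tau)\ge\Lambda P(\tau),\qquad P_{12}(\tau)\le\Lambda P_1(\tau).$$
No element of $E$ is a prefix of another. The first inequality therefore gives $P_1(E)\le e^\epsilon P(E)+\delta\le P_1(E)/2+\delta$, so $P_1(E)\le2\delta$. The second gives $P_{12}(E)\le2\Lambda\delta$. The same holds for Bob. Thus the null transcript is tame except with probability $8e^\epsilon\delta$.

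The real execution on $(A',B')$ outputs $(a,b)$ with probability at least $r$. If one of its comparisons succeeds, then $(a,b)$ is also submitted in the null execution. If none succeeds, the two transcripts coincide. In that case a transcript that outputs $(a,b)$ has $P(\tau)=0$, because the output on $(A,B)$ must be empty. Since $P_{12}(\tau)>0$, it is not tame.

Hence, with probability at least $r-8e^\epsilon\delta$, the null transcript is tame and $(a,b)$ is submitted. A union bound over $t$ completes the proof. ∎

### 4.2 Proof of Theorem 1

Fix an $n$-sparse profile, and assume that $r'=r-8e^\epsilon\delta$ is positive.

**The input distribution.** Let $\mathcal W$ consist of the pairs $W=(W_A,W_B)$ of sets $W_A\subseteq X$ and $W_B\subseteq Y$, each of size at most $n$, with no near pair between them. Padding with blanks makes $W$ an input; let $P_W$ be its transcript law. Define a probability distribution on $\mathcal W$ by
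$$Q(W)\ \propto\prod_{a\in W_A}\frac{\mu(a)}8\prod_{b\in W_B}\frac{\nu(b)}8 .$$
Let $C$ be the expected cost when $W\sim Q$.

Call $a\in X$ *addable* if $a\notin W_A$ and $W+a\in\mathcal W$, and similarly for $b\in Y$. For addable $a$,
$$\mu(a)\,Q(W)=8\,Q(W+a).\tag{2}$$
Summing over $W$ gives $\Pr[a\in W_A]\le\mu(a)/8$. Likewise $\Pr[b\in W_B]\le\nu(b)/8$.

Both ends of a matching pair $(a,b)\in X\times Y$ are addable unless $W_B$ meets $N(a)$, or $W_A$ meets $N(b)$, or one of the two sets has size $n$. By sparsity and Markov's inequality, each of these four events has probability at most $1/8$. So both ends are addable with probability at least $1/2$.

**The rectangles.** Consider a triple $(W,\tau,t)$, where $P_W(\tau)>0$ and $t$ is a comparison of $\tau$. If $a$ is addable and $p_A(\tau,W_A+a)\le\Lambda p_A(\tau,W_A)$, set
$$u(a)=\frac{p^t_A(\tau,W_A+a,a)}{\Lambda\,p_A(\tau,W_A)}\in[0,1].$$
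Otherwise set $u(a)=0$. Define $v(b)$ symmetrically.

Give weight $Q(W)P_W(\tau)$ to the rectangle $\{u>\xi\}\times\{v>\xi'\}$, averaged over independent uniform $\xi,\xi'\in[0,1]$. For a function $F$ of the triple, write $[F]=\sum_{W,\tau,t}Q(W)P_W(\tau)F$. In particular $[1]=C$.

**Coverage.** A matching pair $(a,b)$ receives weight $[u(a)v(b)]$. If both ends are addable, then $(W_A+a,W_B+b)$ is separated and has exactly one match. Adding only one end replaces a blank by a non-matching record, so DPRL supplies the hypothesis of Lemma 3. Therefore
$$[u(a)v(b)]\ge \frac{r'}{2\Lambda^2}.$$

**Cost.** Write $\mu(u)=\sum_a\mu(a)u(a)$, and similarly $\nu(v)$. The rectangles cost $[(1+\mu(u))(1+\nu(v))]$. Apply (2), substitute $W'=W+a$, and then apply (1):
$$[\mu(u)]\le\frac8\Lambda\sum_{W'}Q(W')\sum_{\tau,t}\ \sum_{a\in W'_A}p_A^t(\tau,W'_A,a)\,p_B(\tau,W'_B)\le\frac{8C}\Lambda .$$
The same bound holds for $[\nu(v)]$.

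Now expand $[\mu(u)\nu(v)]$ as a sum over pairs $(a,b)$. If both ends are addable and they are not near each other, then $W+a+b\in\mathcal W$ and $\mu(a)\nu(b)Q(W)=64\,Q(W+a+b)$. The same substitution, with (1) for both parties, bounds the contribution of these pairs by $64C/\Lambda^2$. The near pairs contribute at most $[\mu(u)]$, because $\nu(N(a))\le1$.

Dividing the weights by $r'/(2\Lambda^2)$ gives a fractional blocking of cost at most
$$\frac{2C}{r'}(\Lambda^2+24\Lambda+64)\le\frac{232\,e^{2\epsilon}C}{r'} .$$
Finally, $C$ is at most the largest expected cost on an input with no near pairs. Taking the supremum over profiles proves the theorem. ∎

## 5 A Protocol That Meets the Bound

The parties must privately find a sparse profile that describes their data. The difficulty is circularity: the profile has to predict the loads of the bins, but the bins are chosen from the profile. We let the parties guess a profile, flag the bins it underestimates, and revise the guess. We will show that no record is flagged often.

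### 5.1 Algorithm Description

For a multiset $D$, let $D(Z)$ be the number of its records in $Z$. We use the following result of Ghazi et al.

**Fact 4** ([7, Theorem 3.1], with relative error $1/4$). *Let $0<\epsilon_0\le1$ and $0<\delta_0<1$, and fix at most $2^d$ subsets of a domain of size at most $2^d$. There is a mechanism on $n$-record databases, $(\epsilon_0,\delta_0)$-DP under replacement of a record, whose estimates satisfy*
$$D(Z)/2-\alpha\le\hat D(Z)\le2D(Z)+\alpha$$
*for all these subsets with probability at least $1-\delta_0$. Here $\alpha=\epsilon_0^{-1}\mathrm{poly}(d,\log\frac n{\epsilon_0\delta_0})$.*

Set
$$\delta'=\delta/7,\qquad \ell=\lceil\log_2n\rceil+1,\qquad k=\lceil13\ln(n/\delta')\rceil,\qquad J=k\ell^2,$$
$$H=\lceil4\ln(n2^d)\rceil,\qquad R=2\ell H,\qquad M=6d(n+1)^2JR\ell,$$
$$\gamma=\frac{\epsilon}{10(JR+\ln(1/\delta'))},\qquad K=\frac{\ln(M/\delta')}\gamma .$$
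Take $\alpha$ from Fact 4 with $\epsilon_0=\epsilon/(2J)$ and $\delta_0=\delta'/(2J)$, and put $\Delta=16+4\alpha$. We describe Alice's actions. Bob's are symmetric.

**Step 1: Sample.** In each of $k$ repetitions, every record gets an independent private rank, uniform in $[0,1]$. Each repetition has one *trial* for every $i,j\in\{0,\dots,\ell-1\}$. In that trial, Alice's sample $A$ keeps her records of rank at most $2^{-i}$, and Bob's sample $B$ keeps his records of rank at most $2^{-j}$. The other records become blanks. There are $J$ trials in all.

**Step 2: Filter.** For each trial, Alice applies Fact 4 to $A$ and the sets $N(b)$, $b\in\Sigma_B$. She announces the set $Y$ of non-blank $b$ with $\hat A(N(b))\le8+\alpha$. Bob announces $X$ in the same way. Define the public polytope
$$\mathcal P_A=\{\mu\in\mathbb R_{\ge0}^X:\ \mu(X)\le n,\ \ \mu(N(b))\le\Delta\ \ \forall b\in Y\}.$$

**Step 3: Learn and compare.** In each trial, every point of $X$ has a public counter, initially 0. Its *level* is $\lfloor\text{counter}/H\rfloor$, and it is *retired* if it reaches level $\ell$. For each level $h<\ell$ there is a public weight function $\mu_h\in\mathcal P_A$, initially $2^{-d}$ everywhere. The parties run $R$ rounds of the following four actions.

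(a) *Block.* Let $\bar\mu$ and $\bar\nu$ be the averages of Alice's and Bob's weight functions over the levels. The profile $(X,Y,\bar\mu/\Delta,\bar\nu/\Delta)$ is $n$-sparse. Both parties compute the same list of rectangles that covers its matching pairs and satisfies
$$\sum_{S\times T}(1+\bar\mu(S)/\Delta)(1+\bar\nu(T)/\Delta)\le3d\,\beta(n).\tag{3}$$
Greedy set cover finds such a list, since it loses a factor of at most $1+\ln4^d\le3d$ against the fractional optimum [21].

(b) *Test.* Alice goes through the listed rectangles $S\times T$ and the levels $h<\ell$. Let $Z$ be the set of points of $S$ at level $h$ that are not yet flagged in this round. She announces "yes" with probability
$$\frac1{1+\exp\big(-\gamma\,(A(Z)-4\mu_h(Z)-K)\big)},$$
and "no" otherwise. On "yes", all points of $Z$ become flagged.

(c) *Compare.* For each listed $S\times T$, Alice's bin holds the records of $A$ in $S$ that are neither flagged nor retired. She pads it with dummies to size $\lfloor\ell(4\bar\mu(S)+2K)\rfloor$, truncating if it overflows, and orders it uniformly at random. Every entry is compared with every entry of Bob's bin.

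(d) *Update.* Let $U_h$ be the set of flagged points at level $h$. Multiply $\mu_h$ by $e$ on $U_h$, obtaining $\mu'_h$. The new $\mu_h$ minimizes $\mathrm{KL}(\mu\|\mu_h')$ over $\mu\in\mathcal P_A$, where
$$\mathrm{KL}(\mu\|\mu')=\sum_x\Big(\mu(x)\ln\frac{\mu(x)}{\mu'(x)}-\mu(x)+\mu'(x)\Big).$$
Increment the counters of the flagged points and clear the flags.

**Step 4: Close.** The parties alternately announce, with multiplicities, all their records that match an already revealed record of the other party, until nothing changes. They output all matches among the revealed records. This is the greedy matching step of [1].

Every set $Z$, weight function and bin size is determined by the announcements of Steps 2 and 3(b). None depends on the outcome of a comparison.

### 5.2 Correctness Analysis

A test *errs* if it says yes when $A(Z)\le4\mu_h(Z)$, or no when $A(Z)\ge4\mu_h(Z)+2K$. Given the past, this has probability at most $e^{-\gamma K}=\delta'/M$. By (3), a list has at most $3d(n+1)^2$ rectangles, so the parties run at most $M$ tests in total. With probability at least $1-\delta'$, none errs.

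If none of Alice's tests errs, none of her bins overflows. Indeed, the records of level $h$ in the bin for $S$ lie in a set $Z\subseteq S$ that was answered no. There are at most $4\mu_h(S)+2K$ of them, and these bounds sum to $\ell(4\bar\mu(S)+2K)$.

**Lemma 5.** *Suppose that in some trial the estimates of Step 2 are accurate and no test errs. Then the trial compares every matching pair $(a,b)\in A\times B$ with $B(N(a))\le4$ and $A(N(b))\le4$.*

*Proof.* Accuracy gives $a\in X$ and $b\in Y$. It also gives $A(N(y))\le2(8+2\alpha)=\Delta$ for all $y\in Y$. Hence the restriction of $A$ to any subset of $X$ belongs to $\mathcal P_A$.

Let $A_h$ be the restriction of $A$ to the points that reach level $h$ at some time in the trial. Fix $h<\ell$ with $A_h$ nonempty, and track $\Phi=\mathrm{KL}(A_h\|\mu_h)\ge0$. Initially $\Phi\le|A_h|\ln(n2^d)$.

In each round, $U_h$ is a disjoint union of sets answered yes, so $A_h(U_h)=A(U_h)\ge4\mu_h(U_h)$. The multiplication changes $\Phi$ by
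$$-A(U_h)+(e-1)\mu_h(U_h)\le-A(U_h)/2 .$$
The projection does not increase $\Phi$, by the Pythagorean inequality for Bregman projections [22], because $A_h\in\mathcal P_A$. Therefore
$$\sum_{\text{rounds}}A(U_h)\le2|A_h|\ln(n2^d)\le H|A_h|/2 .$$
Each record of $A_{h+1}$ contributes $H$ to this sum, so $|A_{h+1}|\le|A_h|/2$.

Since $2^\ell>n$, no record of $A$ retires. Each is thus flagged in fewer than $\ell H$ rounds, and the same holds for $B$. In one of the $R=2\ell H$ rounds, neither $a$ nor $b$ is flagged. Some rectangle of that round covers the pair, and its bins do not overflow. ∎

**Lemma 6.** *On a separated input, the output is exact with probability at least $1-3\delta'$.*

*Proof.* Form the bipartite graph of matches, with copies of a record as separate vertices. By Step 4, it suffices to find one edge in each connected component that has an edge.

Fix such a component and one repetition. Let $b^*$ have the largest degree $g$ among Bob's vertices in the component, and choose $i$ with $g\le2^i<2g$. With probability at least $1-e^{-1/2}$, some neighbor of $b^*$ has rank at most $2^{-i}$. Let $a$ be the first one in a fixed order. Choose $j$ with $\deg a\le2^j<2\deg a$. With probability at least $1-e^{-1/2}$, some neighbor of $a$ has rank at most $2^{-j}$. Let $b$ be the first one.

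Conditioned on these choices, each of $a$ and $b$ has at most one other sampled neighbor in expectation in trial $(i,j)$. By Markov's inequality, both have sampled degree at most 4 with probability at least $1/2$. The repetition thus produces such an edge with probability at least $(1-e^{-1/2})^2/2>1/13$.

There are at most $n$ components with an edge, so all of them get one except with probability $ne^{-k/13}\le\delta'$. As the input is separated, these edges meet the conditions of Lemma 5. The estimates fail with probability at most $\delta'$, and so do the tests. ∎

### 5.3 Privacy Analysis

We prove privacy for Alice. Suppose that a non-matching record $x$ is replaced by a non-matching record $x'$. Fix Bob's input and coins and all of Alice's ranks, giving $x'$ the ranks of $x$. It suffices to prove the inequality for each such choice.

**Lemma 7.** *For any fixed outcome of Step 2, Alice's answers to all tests are jointly $(\epsilon/2,2\delta')$-DP.*

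The proof is in Appendix A.1. It uses the fact that a record lies in at most $JR$ tests answered yes, however many tests there are.

By composition, Alice's messages in Step 2 are $(\epsilon/2,\delta')$-DP. The announcements of Steps 2 and 3(b) are therefore $(\epsilon,3\delta')$-DP together.

Now simulate the rest of Bob's view from these announcements and Alice's matching records. In each bin, place the matching records that belong to it in uniformly random distinct positions, truncating if necessary. Fill the remaining positions with dummies. Then run the comparisons and Step 4. This is the same post-processing for both inputs.

A non-matching record behaves like a dummy in every comparison, and is never announced in Step 4. So, given announcements for which none of Alice's real bins overflows, the simulation is exact. The simulated and real views are thus within $\delta'$ in total variation. The real view satisfies the DPRL inequality with additive term $3\delta'+(1+e^\epsilon)\delta'\le\delta$. This argument does not need the input to be separated.

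### 5.4 Efficiency Analysis

Alice's bin for $S$ has size at most $\ell(4\Delta+2K)(1+\bar\mu(S)/\Delta)$, and similarly for Bob. By (3), the total number of comparisons is always at most
$$JR\cdot\ell^2(4\Delta+2K)^2\cdot3d\,\beta(n).$$
Both $\Delta$ and $K$ are at most $\epsilon^{-1}\mathrm{poly}(d,\log\frac n{\epsilon\delta})$. This completes the proof of Theorem 2. ∎

## 6 Evaluation on Matching Rules

### 6.1 Hamming Distance

Let the non-blank records be $\{0,1\}^d$. Fix an integer threshold $\theta\ge1$ and a gap $c\ge1$. A pair matches at distance at most $\theta$, and is near at distance at most $c\theta$. For $c=1$ there is no promise.

**Theorem 8.**

1. *If $c\theta\le d/2-\sqrt{(d\ln n)/2}$, then $\beta(n)\ge\frac12n^{d/(d-\theta)}$.*
2. *For every $\sigma>2c/(2c-1)$, we have $\beta(n)=O_{c,\sigma}(n^\sigma)$, uniformly in $d$ and $\theta$.*

*Proof of part 1.* Let $\mu=\nu$ be uniform on the cube with total mass $n$. By Hoeffding's inequality, this profile is $n$-sparse.

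Draw $a$ uniformly and flip each bit with probability $\theta/d$ to obtain $b$. Call the joint law $\pi$. A binomial with integer mean has that mean as a median, so the pair matches with probability at least $1/2$. Every fractional blocking therefore satisfies $\sum w(S,T)\pi(S\times T)\ge1/2$.

Put $\rho=1-2\theta/d$. The two-function hypercontractive inequality [23] states that $\pi(S\times T)\le(|S||T|/4^d)^{1/(1+\rho)}$. Hence
$$\pi(S\times T)\le n^{-2/(1+\rho)}(1+\mu(S))(1+\nu(T)),$$
and $2/(1+\rho)=d/(d-\theta)$. ∎

Part 2 is trivial for $\sigma\ge2$. Otherwise it follows from the next lemma, applied to the cube scaled by $1/\sqrt\theta$.

**Lemma 9.** *Let $c>1$ and $2c/(2c-1)<\sigma\le2$. Consider a finite profile in a Euclidean space, where pairs match at squared distance at most 1 and are near at squared distance at most $c$. Suppose that $\mu(N(b))\le1$ for all $b\in Y$. For every real $n\ge\max(1,\mu(X))$, there is a fractional blocking of cost $O_{c,\sigma}\big(n^{\sigma-1}(n+\nu(Y))\big)$.*

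The proof, in Appendix A.2, adapts the data-dependent partitions of [12, 13].

**Corollary 10.** *Fix $c\ge1$, $\epsilon\in(0,1]$ and $r\in(0,1)$, and let $\delta=o(1)$ with $\log(1/\delta)=n^{o(1)}$. For all $d=n^{o(1)}$ and all $\theta$, there is an $(\epsilon,\delta)$-DPRL comparison protocol with recall $1-\delta$ and cost $n^{2c/(2c-1)+o(1)}$. For $d=\lceil\ln^3n\rceil$ and a suitable $\theta$, every $(\epsilon,\delta)$-DPRL comparison protocol with recall $r$ has worst-case expected cost $\Omega(n^{2c/(2c-1)})$. For $c=1$ this is $\Omega(n^2)$.*

*Proof.* Combine Theorems 1, 2 and 8. For the lower bound, take the largest $\theta$ allowed in part 1. Then $\theta/d=1/(2c)-O(1/\ln n)$. ∎

The lower bound also holds for the plain Hamming rule without blanks. Put $w=\lfloor c\theta\rfloor+1$ and append $0^{2w}$ to each record. A string ending in $1^w0^w$ then acts as Alice's blank, and one ending in $0^w1^w$ as Bob's. So for Hamming thresholds in general, no comparison protocol meets all three desiderata of [1].

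### 6.2 Distance in the Plane

**Theorem 11.** *If records are points in the plane that match at Euclidean distance at most $\theta$, with no promise, then $\beta(n)=O(n)$.*

The proof is in Appendix A.3. With coordinates of polylogarithmic length, Theorem 2 gives nearly linear cost on every input. A fixed grid can have quadratically many candidate pairs even when nothing matches.

### 6.3 The Value of Leakage

**Theorem 12.** *For every $n\ge2$ there is a rule on $O(\log n)$-bit records, with no promise, such that $\beta(n)=O(n)$. For this rule, every comparison protocol that has recall $r$ and is IND-S2PC with error $\delta$ has worst-case expected cost at least $(r-8\delta)n^2/16$.*

*Proof.* Take a prime $q\in[2n^3,4n^3]$. Apart from blanks, Alice's records are the points of $\mathbb F_q^3$, and Bob's are the lines with a direction of the form $(1,z,z^2)$. Their incidences form a Wenger graph [26]. Let a bar denote projection onto the first two coordinates. Declare that
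$$a\text{ matches }b\quad\iff\quad a\in b\ \text{ or }\ \bar a\notin\bar b .$$

*The blocking number.* Fix an $n$-sparse profile with $Y$ nonempty. There are two cases.

- All lines of $Y$ have the same projection $L$. Let $X_0=\{a\in X:\bar a\notin L\}$ and $Y_0=\emptyset$. Then $\mu(X_0)\le1$, and each point outside $X_0$ has at most one match in $Y$.
- Two lines $b,b'\in Y$ have different projections. Let $X_0=X\cap(N(b)\cup N(b'))$, so $\mu(X_0)\le2$. If $X_0=X$, one rectangle suffices. Otherwise all remaining points project to the single point $p$ of $\bar b\cap\bar b'$. Let $Y_0=\{y\in Y:p\notin\bar y\}$. Then $\nu(Y_0)\le1$, and each line outside $Y_0$ has at most one match in $X\setminus X_0$.

The rectangles $X_0\times Y$ and $X\times Y_0$ cost $O(n)$. The remaining matches form disjoint stars, each of total mass at most 2 by sparsity. Group the stars greedily into at most $2n+1$ groups of mass at most 3, and use one rectangle per group. The total cost is $O(n)$.

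*The lower bound.* Choose a uniformly random incident pair $a\in b$. Let $D_A$ consist of $a$ and $n-1$ other distinct random points with projection $\bar a$. Independently, let $D_B$ consist of $b$ and $n-1$ other distinct random lines with projection $\bar b$. Between these $q$ possible points and $q$ possible lines, the rule is a perfect matching. So $(a,b)$ is the only match with probability at least $1-(n-1)^2/(q-1)\ge1/2$.

Let $O$ be the all-blank database, and $P$ the transcript law on $(O,O)$. When the match is unique, IND-S2PC lets us apply Lemma 3 with $\epsilon=0$, $A=B=O$, $A'=D_A$ and $B'=D_B$.

For $\tau$ with $P(\tau)>0$ and a comparison $t$, put
$$u(D_A,a)=\frac{p_A^t(\tau,D_A,a)}{2p_A(\tau,O)}$$
if $p_A(\tau,D_A)\le2p_A(\tau,O)$, and $u(D_A,a)=0$ otherwise. Let $f_{\tau,t}(a)=\mathbb E[u(D_A,a)\mid a]\in[0,1]$. Given $D_A$, the point $a$ is uniform in it, so (1) gives $\mathbb Ef_{\tau,t}\le1/n$. Define $g_{\tau,t}(b)$ likewise. Averaging Lemma 3 over the inputs gives
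$$\frac{r-8\delta}2\le4\sum_\tau P(\tau)\sum_t\mathbb E[f_{\tau,t}(a)\,g_{\tau,t}(b)].\tag{4}$$

The walk from a point to a random line through it, and then to a random point of that line, adds $s(1,z,z^2)$ for uniform $s,z$. Its eigenvalue at a nonzero character $\xi$ is $\Pr_z[\xi\cdot(1,z,z^2)=0]\le2/q$. The normalized incidence matrix therefore has second singular value at most $\sqrt{2/q}\le1/n$. Hence
$$\mathbb E[f(a)g(b)]\le\mathbb Ef\,\mathbb Eg+\tfrac1n\sqrt{\mathbb Ef^2\,\mathbb Eg^2}\le2/n^2 .$$
By (4), the expected cost on $(O,O)$ is at least $(r-8\delta)n^2/16$. ∎

## 7 Related Work

The exponent $2c/(2c-1)$ is familiar from similarity search without privacy. Motwani, Naor and Panigrahy [15] used hypercontractivity to bound locality-sensitive hashing. Dubiner [16] obtained the sharp exponent for bucketing random data. Andoni and Razenshteyn [12, 14] obtained it for data-dependent hashing, with a lower bound for hash functions of limited description length; see also [13]. The geometry in Theorem 8 comes from these works. Our contribution is the connection in Theorems 1 and 2, where privacy takes the place of a restriction on the form of the bins. Covers of a similarity graph also underlie Erickson's bounds for partitioning algorithms [18] and Beame and Rashtchian's bounds for one-round parallel joins [17].

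The product form of transcripts is a standard tool in two-party differential privacy [19, 20], and [20] studies the AND function. Lemma 3 applies it when only three of the four input combinations are protected. The distribution $Q$ is the hard-core model, and (2) is its usual insertion identity.

Step 3 builds on private multiplicative weights [8] and on threshold tests that remove the records they flag [9, 10]. Ghazi et al. [7] combined these ideas to answer a fixed family of queries with relative error. Our queries change with the weights, which must also stay sparse; the levels and the projection handle these two requirements. The proof of Lemma 7 follows the style of the set cover analysis of Gupta et al. [11].

## 8 Conclusion

For short records, the blocking number determines how many secure comparisons DPRL needs in the comparison model. The answer is nearly linear for distance in the plane and quadratic in the worst case for Hamming thresholds. With a gap $c$ it is $n^{2c/(2c-1)+o(1)}$. For some rules the leakage permitted by DPRL saves a factor of nearly $n$.

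These are worst-case bounds on comparisons alone. Our protocol keeps weights on the whole domain and searches over all rectangles, so it does not achieve subquadratic total running time. It remains open to attain the Hamming exponent in this model with efficient local computation, and to find the exact dependence on $\epsilon$ and $\delta$.

## A Theorems & Proofs

### A.1 Lemma 7 (Privacy of the Tests)

Let $P_x$ be the law of Alice's answers with record $x$, and $P$ their law with a blank in its place. Call a test *relevant* if $x$ is sampled in its trial and lies in its set $Z$. Only relevant tests behave differently under the two laws. A point is flagged at most once per round, so the number $y$ of relevant tests answered yes is at most $F=JR$.

Suppose that the $i$-th relevant test says yes with conditional probability $p_i$ under $P$. Under $P_x$ its odds are multiplied by $e^\gamma$. For every answer sequence $\tau$, then,
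$$\frac{P_x(\tau)}{P(\tau)}=\frac{e^{\gamma y}}{\prod_i(1+(e^\gamma-1)p_i)} .$$
In particular $P_x\le e^{\gamma F}P$.

For the other direction, note that $e^{p/2}(1-p/2)\le1$. Thus $2^{-y}\exp(\sum_ip_i/2)$, computed as the tests proceed, is a supermartingale under $P$. By Markov's inequality,
$$\sum_ip_i\le2(F+\ln(1/\delta'))$$
except with probability $\delta'$. Since $e^\gamma-1\le2\gamma$, every event $E$ satisfies
$$P(E)\le e^{4\gamma(F+\ln(1/\delta'))}P_x(E)+\delta' .$$
Apply the first bound to $x$ and the second to $x'$:
$$P_x(E)\le e^{5\gamma(F+\ln(1/\delta'))}P_{x'}(E)+e^{\gamma F}\delta'\le e^{\epsilon/2}P_{x'}(E)+2\delta'.\qquad∎$$

### A.2 Lemma 9 (Blocking in Euclidean Space)

We remove dense clusters, which lie in smaller balls, and cut the remainder by random caps.

**Constants.** Choose $\kappa\in(0,1/2)$ so small that $\rho=1-\frac1{c(1-\kappa)}$ is positive and
$$1+(\sigma-1)\frac{1-\kappa}{1+\kappa}>\frac2{1+\rho}.\tag{5}$$
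This is possible because at $\kappa=0$ the inequality reads $\sigma>2c/(2c-1)$.

Let $p$ be the probability that a standard Gaussian is at least $z$. Let $\Gamma_s$ be the probability that two standard Gaussians with correlation $s$ are both at least $z$. We use two standard facts: $\Gamma_s$ is nondecreasing in $s$, and $\Gamma_s=p^{2/(1+s)+o(1)}$ as $z\to\infty$, for fixed $s\in(0,1)$. Put $\eta=2p+\Gamma_\kappa/p$, so that $\eta=p^{(1-\kappa)/(1+\kappa)+o(1)}$. By (5), we can fix $z$ with
$$2p\,\eta^{\sigma-1}/\Gamma_\rho\le1/2,\qquad(2p)^{\sigma-1}\le1/2.\tag{6}$$

Define radii $R_0=\infty$, $R_1=\sqrt{c\ln(1/\kappa)}$, and $R_{j+1}=R_j\sqrt{1-\kappa^2}$ for $j\ge1$. Let $j^*$ be the first index with $2R_{j^*}+1\le\sqrt c$.

**The recurrence.** An *instance* is a profile and a number $n$ as in the lemma. Its *ratio* is its least blocking cost divided by $n^{\sigma-1}(n+\nu(Y))$. A single rectangle shows that the ratio is at most $1+\mu(X)$.

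Fix $n^*$. Let $C_j$ be the supremum of the ratio over instances with $n\le n^*$ whose set $X$ lies in a ball of radius $R_j$. Each $C_j$ is finite. If $X$ lies in a ball of radius $R_{j^*}$ and some $b$ has a match, then $X\subseteq N(b)$ and $\mu(X)\le1$. So $C_{j^*}\le2$. We claim that for $j<j^*$,
$$C_j\le2/p+(1+1/p)\,C_{j+1}+C_j/2.\tag{7}$$
This bounds $C_0$ in terms of $c$ and $\sigma$ alone, independently of $n^*$, and proves the lemma.

**Removing clusters.** If $n\le1/p$, the ratio is at most $2/p$. So assume $pn>1$. If $j\ge1$, move the origin to the center of the enclosing ball, and remove from $X$ the points of norm at most $R_{j+1}$. Then, for every $j$, repeatedly remove the contents of any closed ball of radius $R_{j+1}$ whose remaining mass exceeds $pn$.

At most $1+1/p$ pieces are removed. Blocking each against $Y$, with the same $n$, gives the second term of (7). Let $X'$ be the remainder. If $\mu(X')\le2pn$, treat it as an instance with parameter $2pn$. By (6), it contributes at most $C_j/2$. Assume from now on that $\mu(X')>2pn$.

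**Mapping to a sphere.** We construct a map $\phi$ from $X'\cup Y$ to unit vectors such that:

- (i) every matching pair in $X'\times Y$ has $\langle\phi(a),\phi(b)\rangle\ge\rho$;
- (ii) for every $y\in X'\cup Y$, the points $x\in X'$ with $\langle\phi(x),\phi(y)\rangle\ge\kappa$ have mass at most $pn$.

For $j=0$, choose $\phi$ with $\langle\phi(x),\phi(y)\rangle=e^{-|x-y|^2/c}$. It exists because the Gaussian kernel is positive semidefinite. Property (i) follows from $e^{-1/c}\ge1-1/c$. The set in (ii) lies in a ball of radius $R_1$.

For $j\ge1$, let $\phi(x)=x/|x|$, with $\phi(0)$ an arbitrary unit vector. Suppose that $u$ is a unit vector, $x\in X'$ and $\langle\phi(x),u\rangle\ge\kappa$. Then
$$|x-\kappa R_ju|^2\le|x|^2-2\kappa^2R_j|x|+\kappa^2R_j^2\le(1-\kappa^2)R_j^2,$$
where the last step uses convexity in $|x|\in[0,R_j]$. So each such cap has mass at most $pn$, which gives (ii).

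To prove (i), fix a matching pair $(a,b)$. The cap around $-\phi(b)$ and the set $N(b)$ together have mass at most $pn+1<\mu(X')$. Take $x\in X'$ outside both. Since $|x|^2\le R_j^2\le|a|^2/(1-\kappa^2)$,
$$c<|x-b|^2\le(1+\kappa)(|x|^2+|b|^2)\le\frac{|a|^2+|b|^2}{1-\kappa}.$$
Thus $s=|a|^2+|b|^2>c(1-\kappa)>1$. We have $2\langle a,b\rangle\ge s-1>0$ and $2|a||b|\le s$. Hence $b\ne0$ and $\langle\phi(a),\phi(b)\rangle\ge1-1/s\ge\rho$.

**Cutting by caps.** Draw a standard Gaussian vector $g$. Let $E_y$ be the event $\langle g,\phi(y)\rangle\ge z$, which has probability $p$. Let $S\subseteq X'$ and $T\subseteq Y$ consist of the points whose events occur, and put $n_g=\max(pn,\mu(S))\in[1,n]$.

Take an optimal fractional blocking of the instance on $S\times T$ with parameter $n_g$. Average it over $g$ and divide by $\Gamma_\rho$. By (i), the result is a fractional blocking of $X'\times Y$. Its cost is at most
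$$\frac{C_j}{\Gamma_\rho}\,\mathbb E\big[n_g^{\sigma-1}(n_g+\nu(T))\big].$$

By (ii), $\mathbb E[n_g\mid E_y]\le pn+pn+n\Gamma_\kappa/p=\eta n$. Since $0<\sigma-1\le1$, Jensen's inequality gives
$$\mathbb E[n_g^{\sigma-1}\mathbf 1_{E_y}]\le p(\eta n)^{\sigma-1}.$$
Also $n_g^\sigma\le(pn)^\sigma+n_g^{\sigma-1}\mu(S)$. Summing over $y$ with weights $\mu$ and $\nu$, and using $\eta\ge p$,
$$\mathbb E\big[n_g^{\sigma-1}(n_g+\nu(T))\big]\le(pn)^\sigma+p(\eta n)^{\sigma-1}(n+\nu(Y))\le2p\,\eta^{\sigma-1}n^{\sigma-1}(n+\nu(Y)).$$
By (6), the remainder again contributes at most $C_j/2$. This proves (7). ∎

### A.3 Theorem 11 (Blocking in the Plane)

We use the shallow cutting lemma [24, 25]. Given $N$ planes in general position in $\mathbb R^3$ and $1\le s\le N$, there are $O(N/s)$ vertical prisms, unbounded downward, that cover all points with at most $s$ planes below them. Each prism meets $O(s)$ planes.

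Fix an $n$-sparse profile with $k=|X|\ge1$. Increase $\theta$ slightly, so that the matches are unchanged and no pair is at distance exactly $\theta$. Map $b\in Y$ to the point $(b,-|b|^2)$. Map $a\in X$ to the graph of $y\mapsto|a|^2-\theta^2-2\langle a,y\rangle$. This plane passes below the image of $b$ exactly when $a$ matches $b$.

Take $\lfloor k\mu(a)\rfloor+1$ copies of each plane, and perturb them into general position without changing these relations. There are $N\le k(n+1)$ planes. By sparsity, at most $2k$ pass below the image of any $b$. The lemma with $s=\min(2k,N)$ gives $O(n)$ prisms.

Assign each $b$ to one prism containing its image. For each prism, let $T$ be the points assigned to it, and let $S$ be the set of $a$ all of whose copies meet it. Then $k\mu(S)=O(k)$. A plane that passes below a point of a prism meets that prism, so the rectangles $S\times T$ cover all matches. Their total cost is $\sum O(1+\nu(T))=O(n)$. ∎
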